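# On the transient growth of accelerated distributed averaging and the price of the maximum principle

Claude

*Autonomous unpublished manuscript*

**Abstract—** When gradient descent is used to average data over a network, every node remains in the convex hull of the initial values, and halving the error takes on the order of $\kappa$ rounds, where $\kappa$ is the condition number of the network. Momentum reduces this number to $\sqrt{\kappa}$, but it lets individual nodes overshoot. We determine how much acceleration is possible without overshoot. For data in $\mathbb{R}^d$ and networks of arbitrary size, the optimal number of rounds is $\Theta(\sqrt{\kappa\min\{d,\kappa\}})$. In every fixed dimension, the full square-root speedup is therefore attained by a deterministic local protocol that preserves the average and changes the data only through convex combinations. This protocol is nonlinear, and it has to be. Every linear protocol that halves the error in $O(\sqrt\kappa)$ rounds amplifies the largest nodal error by $\exp(\Omega(\sqrt\kappa))$ on some network, even for scalar data.

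**Index Terms—** Consensus, Distributed optimization, Maximum principle, Nesterov's accelerated method, Network flows, Transient growth.

## I. Introduction

Accelerated methods often serve as inner loops of distributed algorithms, where they are stopped long before their asymptotic rate takes over. With such uses in mind, Samuelson, Mohammadi, and Jovanović [1] showed that Nesterov's method can amplify the Euclidean error by a factor of order $\sqrt\kappa$, and they asked for algorithms that combine acceleration with good transient responses. In the Euclidean norm, remedies are now known. Balanced initial conditions remove the growth on quadratic problems [2], and time-varying methods with optimal finite-horizon guarantees can be synthesized [3].

In a network, however, a small Euclidean error does not prevent a large excursion at one node. The state of a node may be a workload, a probability vector, or the position of a vehicle, and it has to remain feasible. Gradient descent for distributed averaging [4] ensures this through the *maximum principle*: no node leaves the convex hull of the initial values. Accelerated averaging schemes [5]–[9] rely on extrapolation and give up this guarantee. In load balancing, they may ask a node to send more than it holds [5], [10].

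In this paper, we determine the cost of retaining the maximum principle. It is governed by the dimension $d$ of the data. The accelerated round complexity $\sqrt\kappa$ is multiplied by $\sqrt d$, until it reaches the complexity $\kappa$ of gradient descent. The lower bound covers arbitrary nonlinear protocols with bounded overshoot. The upper bound is attained by a protocol that also conserves the average and never increases any convex measure of disagreement. It runs an accelerated iteration to compute flows on the edges, and uses these flows only to choose averaging weights.

Earlier schemes based on convex combinations are either slow or have guarantees that depend on the number of nodes $n$. Smooth, memoryless, time-invariant rules need order $n^2$ rounds on a path [11]. Lifted Markov chains are limited by the inverse conductance [12], which can be of order $\kappa$. Flooding and the globally designed chains of [13] take a number of rounds proportional to the diameter, which can be of order $\sqrt\kappa\log n$. Carne's bound [14] reduces the required communication radius to $O(\sqrt{\kappa\log n})$. Our protocol replaces $\log n$ by $d$, and we show that no linear protocol can do so. This parallels Godunov's barrier for linear monotone difference schemes [15].

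Several ingredients are borrowed. Computing a balancing flow before moving anything is standard in load balancing [10], and our weighted averages are computed as in push-sum [16]. For vector data, we use the Chebyshev expansion of matrix powers [14], [17] and a uniform convexity argument of the kind found in [18]. Lemma 1 is a variant of Markov-type inequalities for polynomials with bounded coefficients [19], [20]. To the best of our knowledge, the mixing step of Section V and the resulting complexity law are new.

Section II formulates the problem and Section III states the results. The lower bounds are derived in Section IV and the protocols are constructed in Section V. Section VI discusses limitations and open questions.

## II. Motivation and background

A network on $n\ge2$ nodes is described by a symmetric matrix $W$ with nonnegative entries, $W\mathbf 1=\mathbf 1$, and $W_{ii}\ge 1/2$. Distinct nodes $i$ and $j$ are neighbors if $W_{ij}>0$, and $\operatorname{dist}(i,j)$ is the hop distance. Node $i$ holds a vector $x_i^0\in\mathbb R^d$, which is the $i$th row of $x^0\in\mathbb R^{n\times d}$. Let $\bar x$ be the average of these vectors, and let $x^\star$ be the matrix with all rows equal to $\bar x$.

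The Laplacian $Q:=I-W$ satisfies $0\preceq Q\preceq I$, and $x^\star$ solves

$$\underset{x}{\text{minimize}}\;\;\tfrac12\langle x,Qx\rangle\qquad\text{subject to}\;\;\mathbf 1^\top x=\mathbf 1^\top x^0. \tag{1}$$

For $\kappa\ge1$, let $\mathcal G_\kappa$ be the set of networks, of any size, for which the eigenvalues of $Q$ on $\mathbf 1^\perp$ lie in $[1/\kappa,1]$. On its feasible set, problem (1) is then strongly convex with condition number at most $\kappa$. Gradient descent and Nesterov's method with unit stepsize read

$$x^{t+1}=Wx^t, \tag{2a}$$

$$x^{t+2}=W\big(x^{t+1}+\beta(x^{t+1}-x^t)\big),\qquad \beta=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}. \tag{2b}$$

More generally, a *protocol* is any deterministic rule in which the estimate $x_i^t$ depends only on the network and on the data within $t$ hops of node $i$. Memory, computation, and message size are unrestricted. We evaluate a protocol by two numbers.

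The *settling time* $T$ is the smallest integer such that

$$\|x^T-x^\star\|\le\tfrac12\|x^0-x^\star\| \tag{3}$$

for all networks in $\mathcal G_\kappa$ and all data. We only consider protocols with $T<\infty$.

The *nodal transient growth* $J\in[1,\infty]$ is the smallest constant such that

$$\max_i\,\nu(x_i^t-\bar x)\;\le\;J\,\max_i\,\nu(x_i^0-\bar x) \tag{4}$$

for all networks in $\mathcal G_\kappa$, all data, all $t$, and all norms $\nu$ on $\mathbb R^d$. For $d=1$, this is the peak of the error in the maximum norm. The maximum principle implies $J=1$.

A protocol is *linear* if $x^t=A_tx^0$, where the matrices $A_t$ do not depend on the data. It is *monotone* if $x^{t+1}=D_tx^t$, where the matrices $D_t$ are doubly stochastic and may depend on the data. A monotone protocol conserves the average and obeys the maximum principle. By Jensen's inequality, it also makes $\sum_i\varphi(x_i^t)$ nonincreasing for every convex $\varphi$.

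Gradient descent is both linear and monotone. Nesterov's method with $x^1=x^0$ has no Euclidean transient growth [2, Theorem 3], and its standard convergence estimate [21], applied to each eigenmode, gives $T=O(\sqrt\kappa)$. Table I shows that its nodal transient growth is nevertheless exponentially large.

| Method | Settling time $T$ | Nodal growth $J$ |
|---|---|---|
| Gradient descent | $\Theta(\kappa)$ | $1$ |
| Nesterov, $x^1=x^0$ | $O(\sqrt\kappa)$ | $\exp(\Omega(\sqrt\kappa))$, by Theorem 2 |
| Section V | $\Theta(\sqrt{\kappa\min\{d,\kappa\}})$ | $1$ |

TABLE I: Worst-case performance over $\mathcal G_\kappa$ for data in $\mathbb R^d$.

*Notation:* The Euclidean norm on $\mathbb R^d$ is $|\cdot|$. For arrays indexed by nodes, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Frobenius inner product and norm. The $\ell_\alpha$ norm is $\|\cdot\|_\alpha$, $[s]_+:=\max\{s,0\}$, and $\sum_{\{i,j\}}$ runs over unordered pairs of neighbors. All implied constants are absolute.

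## III. Main result

**Theorem 1:** Let $\kappa\ge1$, $d\ge1$, and $T_\star:=\sqrt{\kappa\min\{d,\kappa\}}$.

(i) Every protocol satisfies $J\,T\ge T_\star/110$.

(ii) There is a monotone protocol such that, for all networks in $\mathcal G_\kappa$, all data, and all $t$,

$$\|x^t-x^\star\|\le 2\,\mathrm e^{-c_0t/T_\star}\,\|x^0-x^\star\|,$$

where $c_0>0$ is an absolute constant. A node needs to know only $\kappa$, $d$, and the weights of its own edges.

The best settling time compatible with the maximum principle is thus $\Theta(T_\star)$. Tolerating a constant factor of overshoot does not change this order, and neither does giving every node full knowledge of the network. Conversely, a protocol with $T=O(\sqrt\kappa)$ must have $J=\Omega(\sqrt{\min\{d,\kappa\}})$. For high-dimensional data, growth of order at least $\sqrt\kappa$ therefore occurs at some node under *every* fully accelerated protocol.

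Linear protocols cannot take advantage of a small dimension.

**Theorem 2:** For $d=1$, every linear protocol satisfies

$$J\ge\frac13\exp\Big(\frac{\kappa}{256\,T}\Big).$$

This covers time-varying momentum, arbitrary polynomial filters, and weights tailored to the network. With bounded nodal growth, the optimal settling time for scalar data is $\Theta(\kappa)$ for linear protocols and $\Theta(\sqrt\kappa)$ for nonlinear ones.

## IV. Lower bounds: Tori and hypercubes

Consider the torus $\mathbb Z_{2\ell}^k$ with

$$W=\frac12I+\frac1{4k}\sum_{c=1}^k\big(S_c+S_c^{-1}\big),$$

where $S_c$ is the cyclic shift of the $c$th coordinate. The smallest eigenvalue of $Q$ on $\mathbf 1^\perp$ is $k^{-1}\sin^2(\pi/(2\ell))\ge1/(k\ell^2)$. This network therefore belongs to $\mathcal G_\kappa$ whenever $k\ell^2\le\kappa$.

*Proof of Theorem 1(i):* Let $k=\min\{d,\lfloor\kappa\rfloor\}$ and $\ell=\lfloor\sqrt{\kappa/k}\rfloor$, so that $k\ell\ge T_\star/(2\sqrt2)$. Give node $i=(i_1,\dots,i_k)$ the vector

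$$x_i^0=\big(\cos(\pi i_1/\ell),\dots,\cos(\pi i_k/\ell),0,\dots,0\big).$$

These data satisfy $\bar x=0$, $\|x^0\|^2\ge nk/2$, and

$$\|x_i^0-x_j^0\|_1\le(\pi/\ell)\operatorname{dist}(i,j).$$

Fix a node $i$ and set $r=\pi T/\ell$. Replace the data at all nodes more than $T$ hops from $i$ by $x_i^0$. This does not change $x_i^T$. Every vector in the modified instance is within $\ell_1$ distance $r$ of $x_i^0$, and hence so is their average. The modified initial errors are thus at most $2r$ in the $\ell_1$ norm. Applying (4) to the modified instance gives

$$\|x_i^T-x_i^0\|_1\le 2Jr+r\le3Jr.$$

This holds for every $i$. Returning to the original instance, and using (3) and $\|x_i^0\|_\infty\le1$, we obtain

$$\frac{nk}4\le\frac12\|x^0\|^2\le\langle x^0,x^0-x^T\rangle\le3nJr.$$

Therefore $JT\ge k\ell/(12\pi)\ge T_\star/110$. ∎

For linear protocols, we combine all spatial frequencies by means of the following lemma.

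**Lemma 1:** Let $\Gamma\ge1$ and $T>0$. Let $F$ be an entire function with $F(0)=1$, $|F(s)|\le1$ for $s\ge0$, and

$$|F(s)|\le\exp\big(\Gamma+T[-\operatorname{Re}s]_+\big),\qquad s\in\mathbb C.$$

Then $|1-F(s)|\le16\,\Gamma Ts$ for all $s\ge0$.

*Proof:* See Appendix A. ∎

*Proof of Theorem 2:* Assume $J<\infty$ and take the hypercube, with $\ell=1$ and $k=\lfloor\kappa\rfloor$. Write $x^T=Ax^0$ and $\Pi=\mathbf 1\mathbf 1^\top/n$. The matrix $A$ has three properties.

- By locality, $A_{ij}=0$ whenever $\operatorname{dist}(i,j)>T$.
- By (4), $\|Ax\|_\infty\le(2J+1)\|x\|_\infty$, so $\sum_j|A_{ij}|\le3J$ for each $i$.
- By (3), $A=\Pi+B(I-\Pi)$ for a matrix $B$ of spectral norm at most $1/2$.

Let $M_s$ have entries $\mathrm e^{-s\operatorname{dist}(i,j)}$, and define $F(s):=\operatorname{tr}(AM_s)/n$. Then $F(0)=1$, and the first two properties give the growth condition in Lemma 1 with $\Gamma=\log(3J)$.

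For $s\ge0$, $M_s$ is a Kronecker power of a positive semidefinite $2\times2$ matrix. Its trace is $n$, and $M_s\mathbf 1=n\theta(s)\mathbf 1$ with $\theta(s):=((1+\mathrm e^{-s})/2)^k$. Hence $(I-\Pi)M_s$ is positive semidefinite with trace $n(1-\theta(s))$, and the third property gives

$$|F(s)|\le\theta(s)+\tfrac12\big(1-\theta(s)\big)\le1.$$

Since $\theta(1/k)\le\exp(-(1-\mathrm e^{-1})/2)<3/4$, we have $1-F(1/k)\ge1/8$. Lemma 1 now yields $T\log(3J)\ge k/128\ge\kappa/256$. ∎

## V. An upper bound: Mixing along flows

Our protocols run in epochs. Each epoch starts from the current estimates $x$ and consists of a *steering step*, which computes flows, and a *mixing step*, which returns new estimates $x^+$. The estimates are held fixed until the epoch ends. We describe the mixing step first.

A *flow* is an array $q_{ij}=-q_{ji}$ supported on pairs of neighbors. Its divergence and outflow at node $i$ are

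$$(\operatorname{div}q)_i:=\sum_jq_{ij},\qquad o_i:=\sum_j[q_{ij}]_+.$$

A flow defines a row-stochastic matrix $P$, with $P_{ij}=[q_{ij}]_+/o_i$ if $o_i>0$ and $P_{ii}=1$ otherwise.

Suppose that we are given flows $q^1,\dots,q^N$ and an integer $K\ge1$. A superscript $c$ marks quantities associated with $q^c$. Define

$$R^c:=\frac1{2K}\sum_{k=0}^{2K-1}(P^c)^k,\qquad a_i^c:=|(\operatorname{div}q^c)_i|+\frac{o_i^c}K,\qquad a_i:=\sum_ca_i^c. \tag{5}$$

We call $a_i$ the *load* of node $i$. Let $\omega_i^c:=a_i^c/a_i$, with $\omega_i^c:=1/N$ if $a_i=0$. The mixing step is

$$w_j^c:=\sum_i\omega_i^cR_{ij}^c,\qquad y_j^c:=\frac1{w_j^c}\sum_i\omega_i^cR_{ij}^c\,x_i,\qquad x_i^+:=\sum_{c,j}\omega_i^cR_{ij}^c\,y_j^c, \tag{6}$$

with $y_j^c:=x_j$ if $w_j^c=0$.

In words, node $i$ releases one unit of fluid that carries the value $x_i$. A fraction $\omega_i^c$ of it follows the flow $q^c$, with travel times spread uniformly over $0,\dots,2K-1$. Portions of the same flow that stop at the same node are mixed, and all fluid then returns to its origin.

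Step (6) takes fewer than $4K$ rounds, with $N(d+1)$ numbers per message. For each $c$, the nodes start from $\mu^0=\omega^c$ and $v^0=x$ and run the push-sum recursion

$$\mu_j^{k+1}=\sum_i\mu_i^kP^c_{ij},\qquad v_j^{k+1}=\frac1{\mu_j^{k+1}}\sum_i\mu_i^kP^c_{ij}\,v_i^k,$$

keeping $v_j^k$ when $\mu_j^{k+1}=0$. Then $y_j^c$ is the running mean of $v_j^0,\dots,v_j^{2K-1}$ with weights $\mu_j^k$. Next, the nodes apply $P^c$ repeatedly to $y^c$, and another running mean gives $R^cy^c$. In every round, each variable that carries data is thus replaced by a convex combination of such variables at the same or neighboring nodes.

The progress of the mixing step is controlled by the *gain*

$$\gamma:=\sum_c\Big|\sum_i(\operatorname{div}q^c)_i\,x_i\Big|. \tag{7}$$

**Lemma 2:** For arbitrary flows, $x^+=Dx$ with a symmetric, positive semidefinite, doubly stochastic matrix $D$. Moreover,

$$\gamma^2\le4\,\|a\|^2\,\big(\|x-x^\star\|^2-\|x^+-x^\star\|^2\big). \tag{8}$$

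*Proof:* See Appendix B. ∎

Acceleration comes from the factor $1/K$ in (5). Flow that merely passes through a node counts for only a $1/K$ fraction of its size. Since (8) is quadratic in the load, $O(K)$ rounds can do the work of $K^2$ gradient steps. The first claim of the lemma holds for all flows, so errors in their values can slow the protocol but cannot cause overshoot or change the average.

We now choose the flows, beginning with $d=1$ and $N=1$. Write $q_{ij}=W_{ij}p_{ij}$ with $p_{ij}=-p_{ji}$, and let $\|p\|_W^2:=\sum_{\{i,j\}}W_{ij}p_{ij}^2$. Let $r\in(0,\infty]$ be any known upper bound on $\max_ix_i^0-\min_ix_i^0$. Consider

$$\begin{aligned}\underset{p}{\text{maximize}}\quad& g(p):=\langle x,\operatorname{div}q\rangle-\frac12\|\operatorname{div}q\|^2-\frac1{2K^2}\|p\|_W^2\\ \text{subject to}\quad&|p_{ij}|\le K^2r.\end{aligned} \tag{9}$$

The steering step runs $4K-1$ iterations of the projected accelerated method of [22] on (9), in the norm $\|\cdot\|_W$, with stepsize $1/2$ and initial point $p=0$. The gradient of $g$ has entries $z_i-z_j-p_{ij}/K^2$, where $z=x-\operatorname{div}q$, and the projection is entrywise saturation. Each iteration therefore takes one round. The choice $r=\infty$ is allowed, while a finite $r$ bounds the steering variables independently of $n$.

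**Theorem 3:** Let $d=1$ and $K\ge1$. On every network, the above epoch takes at most $8K$ rounds, uses at most two numbers per message, and satisfies

$$\|x-x^\star\|^2-\|x^+-x^\star\|^2\;\ge\;\frac1{12}\big\langle x,\,K^2Q(I+K^2Q)^{-1}x\big\rangle. \tag{10}$$

In particular, on $\mathcal G_\kappa$ with $K=\lceil\sqrt\kappa\rceil$,

$$\|x^+-x^\star\|^2\le\tfrac{23}{24}\,\|x-x^\star\|^2.$$

*Proof:* See Appendix C. ∎

Inequality (10) does not require a spectral gap. For $0\le\lambda\le1$,

$$1-(1-\lambda)^{2K^2}\le\min\{1,2K^2\lambda\}\le\frac{3K^2\lambda}{1+K^2\lambda}.$$

Hence, for every input, one epoch removes at least $1/36$ of the squared error that $K^2$ gradient steps would remove.

Theorem 3 also applies to nonquadratic problems. Suppose that the nodes seek the minimizer $\theta^\star\in\mathbb R$ of $\sum_if_i(\theta)$, where each $f_i$ is $m$-strongly convex and $L$-smooth. Let $x_i^{(0)}$ minimize $f_i$, and define $x^{(k+1)}$ by

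$$f_i'\big(x_i^{(k+1)}\big)=f_i'\big(x_i^{(k)}\big)+m\big((x^{(k)})^+_i-x_i^{(k)}\big). \tag{11}$$

This is a dual gradient method in which one epoch replaces multiplication by $W$.

**Corollary 1:** On $\mathcal G_\kappa$ with $K=\lceil\sqrt\kappa\rceil$, the quantity $\max_i|x_i^{(k)}-\theta^\star|$ is nonincreasing along (11), and

$$\|x^{(k)}-\theta^\star\mathbf 1\|^2\le\frac Lm\Big(1-\frac m{24L}\Big)^k\|x^{(0)}-\theta^\star\mathbf 1\|^2.$$

*Proof:* See Appendix D. ∎

For $d>1$, applying Theorem 3 to each coordinate preserves the bounding box of the data. To preserve the convex hull, we use the same weights for all coordinates. We group the nodes by the direction of their error and compute one flow for each group.

Fix a maximal set of unit vectors $\xi^1,\dots,\xi^N\in\mathbb R^d$ with pairwise distances greater than one. Every unit vector has inner product at least $1/2$ with some $\xi^c$. In particular $N\ge2$, and a volume comparison gives $N\le3^d$. Set

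$$\tau:=\lceil\kappa\rceil,\qquad\Lambda:=\log(16N),\qquad K:=\big\lceil\sqrt{2\tau\Lambda}\,\big\rceil.$$

Let $C_k$ be the Chebyshev polynomials of the first kind, and let $Y$ be a sum of $\tau$ independent uniform signs. Define

$$\rho(\lambda):=\mathbb P(|Y|>K)+\sum_{k=0}^K\mathbb P(|Y|=k)\,C_k(\lambda),\qquad\hat\rho(\lambda):=\frac{1-\rho(\lambda)}{1-\lambda}. \tag{12}$$

Since $\rho(1)=1$, both are polynomials, of degrees at most $K$ and $K-1$. The steering step has three parts.

1. Compute $b=(I-\rho(W))x$, which serves as a local proxy for $x-x^\star$.
2. Node $i$ selects the first index $c(i)$ with $\langle\xi^{c(i)},b_i\rangle\ge|b_i|/2$. It forms the row $\psi_i\in\mathbb R^N$ whose entry $c(i)$ equals $|b_i|$ and whose other entries are zero.
3. Compute $u=\hat\rho(W)\psi$, exchange it between neighbors, and set $q_{ij}^c=W_{ij}(u_{ic}-u_{jc})$.

**Theorem 4:** On $\mathcal G_\kappa$, this steering step followed by (6) takes at most $30\sqrt{d\kappa}$ rounds and satisfies

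$$\|x^+-x^\star\|^2\le\big(1-\tfrac1{1600}\big)\|x-x^\star\|^2.$$

*Proof:* See Appendix E. ∎

Theorem 1(ii) follows by repeating this epoch when $d<\kappa$ and by using gradient descent when $d\ge\kappa$. In the first case, Lemma 2 shows that the protocol is monotone.

## VI. Concluding remarks

For distributed averaging, the conflict between acceleration and the maximum principle is determined by the dimension of the data. In fixed dimension, nonlinear weights achieve the accelerated rate with no transient growth of the estimates. For $d\ge\kappa$, gradient descent is optimal up to a constant among protocols with bounded nodal growth. Among linear protocols, it is optimal already for $d=1$.

These results concern guarantees that are uniform in the network size. The networks in Section IV are exponentially large in their number of coordinates $k$, and our constants have not been optimized. The scalar protocol uses two numbers per message and admits saturated steering variables. The vector protocol uses up to $(d+1)3^d$ numbers, and its steering variables are not saturated. It remains open whether messages of size polynomial in $d$ suffice for the optimal settling time, and what the exact tradeoff is when $J$ is large.

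## Appendix

### A. Proof of Lemma 1

Let $G(\zeta):=F(\zeta^2)$ and $H:=\sqrt{\Gamma/T}$. On the real axis, $|G|\le1$. Since $-\operatorname{Re}\zeta^2\le(\operatorname{Im}\zeta)^2$, we have $|G|\le\mathrm e^{2\Gamma}$ on the strip $|\operatorname{Im}\zeta|\le H$. Hadamard's three-lines theorem, applied to each half of the strip, gives

$$|G(\zeta)|\le\exp\big(2\sqrt{\Gamma T}\,|\operatorname{Im}\zeta|\big),\qquad|\operatorname{Im}\zeta|\le H.$$

Set $s_0:=1/(4\Gamma T)$. Since $\sqrt{s_0}\le H$, it follows that $|F(s)|\le\mathrm e$ on the disk $|s|\le s_0$. By the Schwarz lemma,

$$|F(s)-1|\le(\mathrm e+1)|s|/s_0\le16\,\Gamma T|s|$$

on this disk. For real $s>s_0$, the claim follows from $|F(s)-1|\le2$. ∎

### B. Proof of Lemma 2

Let $\Omega^c:=\operatorname{diag}(\omega^c)$. By (6), $x^+=Dx$ with

$$D=\sum_c\Omega^cR^c\operatorname{diag}(w^c)^\dagger(R^c)^\top\Omega^c,$$

where $\dagger$ denotes the pseudoinverse. This matrix is symmetric, positive semidefinite, and entrywise nonnegative. Since $\omega_i^cR_{ij}^c>0$ implies $w_j^c>0$, we have $D\mathbf 1=\sum_c\omega^c=\mathbf 1$. Thus $D$ is doubly stochastic and $D^2\preceq D$.

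Each $y_j^c$ with $w_j^c>0$ is a weighted mean, so

$$\begin{aligned}\Delta&:=\sum_{c,i,j}\omega_i^cR_{ij}^c\,|x_i-y_j^c|^2=\|x\|^2-\langle x,Dx\rangle\\&\le\|x\|^2-\|Dx\|^2=\|x-x^\star\|^2-\|x^+-x^\star\|^2.\end{aligned} \tag{13}$$

It remains to bound $\gamma$ in terms of $\Delta$. Fix $c$ and omit it from the notation. For every $h\in\mathbb R^{n\times d}$, antisymmetry of $q$ gives

$$\sum_i(\operatorname{div}q)_i\,h_i=\sum_{i,j}[q_{ij}]_+(h_i-h_j)=\sum_io_i\big(h_i-(Ph)_i\big). \tag{14}$$

We construct an $h$ that is close to $x$ and varies slowly along the flow. Let

$$\sigma_k:=\frac{[K-|k-K+1|]_+}{K^2},\qquad h:=\sum_{k=0}^{2K-1}\sigma_kP^ky,\qquad e_i:=\sum_jR_{ij}|x_i-y_j|.$$

The weights $\sigma_k$ sum to one and satisfy

$$\sigma_{-1}=\sigma_{2K-1}=0,\qquad\sigma_k\le1/K,\qquad|\sigma_k-\sigma_{k-1}|\le1/K^2.$$

By the triangle inequality, $\sum_{k=0}^{2K-1}|x_i-(P^ky)_i|\le2Ke_i$. Hence $|x_i-h_i|\le2e_i$. The differences $\sigma_k-\sigma_{k-1}$ sum to zero, so

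$$|h_i-(Ph)_i|=\Big|\sum_{k=0}^{2K-1}(\sigma_k-\sigma_{k-1})\big((P^ky)_i-x_i\big)\Big|\le\frac{2e_i}K.$$

Writing $x=(x-h)+h$ and using (14), we obtain

$$\Big|\sum_i(\operatorname{div}q)_i\,x_i\Big|\le2\sum_i\Big(|(\operatorname{div}q)_i|+\frac{o_i}K\Big)e_i.$$

We now sum over $c$. Since $a_i^c=\omega_i^ca_i$ and $\sum_c\omega_i^c=1$, the Cauchy–Schwarz and Jensen inequalities yield

$$\gamma\le2\sum_{c,i}\omega_i^ca_ie_i^c\le2\|a\|\Big(\sum_{c,i}\omega_i^c(e_i^c)^2\Big)^{1/2}\le2\|a\|\sqrt\Delta.$$

Together with (13), this proves (8). ∎

### C. Proof of Theorem 3

Let $\mathcal B$ be the linear map $p\mapsto\operatorname{div}q$. Its adjoint with respect to $\|\cdot\|_W$ is $(\mathcal B^*x)_{ij}=x_i-x_j$, and $\mathcal B\mathcal B^*=Q$. Thus $-g$ is convex with a $2$-Lipschitz gradient.

The unconstrained maximizer of $g$ is $p^\star=K^2\mathcal B^*(I+K^2Q)^{-1}x$. The matrix

$$(I+K^2Q)^{-1}=\frac1{1+K^2}\sum_{t\ge0}\Big(\frac{K^2}{1+K^2}\,W\Big)^t$$

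is stochastic, and the range of $x$ does not grow from one epoch to the next. Therefore $p^\star$ is feasible in (9). The optimal value satisfies

$$g^\star=\frac12\big\langle x,K^2Q(I+K^2Q)^{-1}x\big\rangle=\frac12\|\mathcal Bp^\star\|^2+\frac{\|p^\star\|_W^2}{2K^2}. \tag{15}$$

By [22, Theorem 4.4], $t$ iterations of the projected accelerated method with stepsize $1/L$ on an $L$-smooth convex function leave an objective error of at most $2L/(t+1)^2$ times the squared initial distance to a solution. With $L=2$ and $t=4K-1$, the computed point $p$ obeys

$$g^\star-g(p)\le\frac{\|p^\star\|_W^2}{4K^2}\le\frac{g^\star}2.$$

Let $S:=\|\mathcal Bp\|^2+\|p\|_W^2/K^2$. If $S=0$, then $g(p)=g^\star=0$ and (10) follows from (13). Assume that $S>0$. Since $\sum_{j\ne i}W_{ij}\le1/2$, the Cauchy–Schwarz inequality gives $\|o\|^2\le\|p\|_W^2/2$. Consequently,

$$\|a\|^2\le\Big(\|\mathcal Bp\|+\frac{\|p\|_W}{\sqrt2K}\Big)^2\le\frac32S,\qquad\gamma^2=\Big(g(p)+\frac S2\Big)^2\ge2\,g(p)\,S.$$

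By Lemma 2, the squared error decreases by at least $g(p)/3\ge g^\star/6$, which is (10). If $K^2\ge\kappa$, then $K^2Q(I+K^2Q)^{-1}\succeq I/2$ on $\mathbf 1^\perp$, and the last claim follows. ∎

### D. Proof of Corollary 1

The inverse of $f_i'$ is increasing and $(1/m)$-Lipschitz. By (11), $x_i^{(k+1)}$ therefore lies between $x_i^{(k)}$ and $(x^{(k)})_i^+$. The interval spanned by the estimates never grows, which proves the first claim.

Let $z_i=f_i'(x_i)$ and $\Phi(z):=\sum_if_i^*(z_i)$, where $f_i^*$ is the convex conjugate. The function $\Phi$ is $(1/L)$-strongly convex and $(1/m)$-smooth, with $\nabla\Phi(z)=x$. The iterates remain in the subspace $\mathbf 1^\top z=0$, on which $\Phi$ attains its minimum $\Phi^\star$ at $z_i=f_i'(\theta^\star)$. With $\Pi=\mathbf 1\mathbf 1^\top/n$, smoothness and strong convexity give

$$\frac m2\|x-\theta^\star\mathbf 1\|^2\le\Phi(z)-\Phi^\star\le\frac L2\|x-\Pi x\|^2\le\frac L2\|x-\theta^\star\mathbf 1\|^2. \tag{16}$$

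Update (11) replaces $z$ by $z-m(I-D)x$. By smoothness and Theorem 3, it decreases $\Phi$ by at least

$$m\langle x,(I-D)x\rangle-\frac m2\|(I-D)x\|^2=\frac m2\big(\|x\|^2-\|Dx\|^2\big)\ge\frac m{48}\|x-\Pi x\|^2.$$

By (16), $\Phi-\Phi^\star$ contracts by the factor $1-m/(24L)$ at each step. Another application of (16) gives the stated bound. ∎

### E. Proof of Theorem 4

For $\eta\in\mathbb R^{n\times N}$ with rows $\eta_i$, define the norm and seminorm

$$\|\eta\|_{2,1}:=\Big(\sum_i\|\eta_i\|_1^2\Big)^{1/2},\qquad\mathcal E(\eta):=\Big(\sum_{\{i,j\}}W_{ij}\|\eta_i-\eta_j\|_1^2\Big)^{1/2}.$$

Comparison of the $\ell_1$ and $\ell_2$ norms gives

$$\|\eta\|_{2,1}\le\sqrt N\,\|\eta\|,\qquad\mathcal E(\eta)^2\le N\langle\eta,Q\eta\rangle. \tag{17}$$

The next lemma shows that, along gradient descent, the factor $N$ can be replaced by a multiple of $\log N$. This is the source of the factor $\sqrt d$ in Theorem 4.

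**Lemma 3:** For every $\psi\in\mathbb R^{n\times N}$,

$$\sum_{t\ge0}\mathcal E(W^t\psi)^2\le\mathrm e^2\Lambda\,\|\psi\|_{2,1}^2.$$

*Proof:* Let $\alpha:=1+1/\Lambda\in(1,2]$. On $\mathbb R^N$,

$$\|\cdot\|_\alpha\le\|\cdot\|_1\le N^{1/(\Lambda+1)}\|\cdot\|_\alpha\le\mathrm e\,\|\cdot\|_\alpha.$$

For $1<\alpha\le2$, the function $\frac12\|\cdot\|_\alpha^2$ is $(\alpha-1)$-strongly convex with respect to $\|\cdot\|_\alpha$ [23]. Hence every finitely supported random vector $Z$ satisfies

$$\mathbb E\|Z-\mathbb EZ\|_\alpha^2\le\Lambda\big(\mathbb E\|Z\|_\alpha^2-\|\mathbb EZ\|_\alpha^2\big).$$

Let $V(\eta):=\sum_i\|\eta_i\|_\alpha^2$ and $\eta':=W\eta$. Taking $Z=\eta_j$ with probability $W_{ij}$ and summing over $i$ gives

$$\sum_{i,j}W_{ij}\|\eta_j-\eta_i'\|_\alpha^2\le\Lambda\big(V(\eta)-V(W\eta)\big).$$

Since $1-W_{ii}\le W_{ii}$, we also have, for each $i$,

$$\begin{aligned}\sum_{j\ne i}W_{ij}\|\eta_j-\eta_i\|_\alpha^2&\le2\sum_{j\ne i}W_{ij}\|\eta_j-\eta_i'\|_\alpha^2+2(1-W_{ii})\|\eta_i-\eta_i'\|_\alpha^2\\&\le2\sum_jW_{ij}\|\eta_j-\eta_i'\|_\alpha^2.\end{aligned}$$

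Summing over $i$ counts each edge twice, so $\mathcal E(\eta)^2\le\mathrm e^2\Lambda(V(\eta)-V(W\eta))$. Setting $\eta=W^t\psi$, summing over $t$, and using $V(\psi)\le\|\psi\|_{2,1}^2$ proves the lemma. ∎

*Polynomial approximation.* Let $\delta:=\mathbb P(|Y|>K)$. Hoeffding's inequality gives

$$\delta\le2\,\mathrm e^{-K^2/(2\tau)}\le\frac1{8N}\le\frac1{16}.$$

Since $\mathbb E\cos(Y\vartheta)=\cos^\tau\vartheta$, we have $\lambda^\tau=\mathbb E\,C_{|Y|}(\lambda)$. Thus

$$\rho(\lambda)-\lambda^\tau=\mathbb E\big[(1-C_{|Y|}(\lambda))\,1_{\{|Y|>K\}}\big].$$

On $[0,1]$, which contains the spectrum of $W$,

$$0\le1-C_k(\lambda)\le\min\{2,k^2(1-\lambda)\}\le k\sqrt{2(1-\lambda)}.$$

Using $\mathbb EY^2=\tau$ and the Cauchy–Schwarz inequality, we conclude that

$$0\le\rho(\lambda)-\lambda^\tau\le\min\big\{2\delta,\;\sqrt{2\tau\delta(1-\lambda)}\big\}. \tag{18}$$

In particular, $\rho(\lambda)\le\mathrm e^{-1}+1/8<1/2$ on $[0,1-1/\kappa]$. Since $\rho(1)=1$,

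$$\|b\|\ge\tfrac12\|x-x^\star\|. \tag{19}$$

*The gain.* The divergence of $q^c$ is the $c$th column of $Qu=(I-\rho(W))\psi$. We bound the $c$th norm in (7) from below by the inner product with $\xi^c$. The symmetry of $\rho(W)$ then gives

$$\gamma\ge\sum_{c,i}\big((I-\rho(W))\psi\big)_{ic}\langle\xi^c,x_i\rangle=\sum_{c,i}\psi_{ic}\langle\xi^c,b_i\rangle\ge\frac12\|b\|^2. \tag{20}$$

*The load.* We have $\sum_co_i^c\le\sum_{j\ne i}W_{ij}\|u_i-u_j\|_1$ and $\sum_{j\ne i}W_{ij}\le1/2$. By (5) and the Cauchy–Schwarz inequality,

$$\|a\|\le\|Qu\|_{2,1}+\mathcal E(u)/K. \tag{21}$$

Each row of $\psi$ has at most one nonzero entry, so $\|\psi\|_{2,1}=\|\psi\|=\|b\|$. By Jensen's inequality, $W$ does not increase $\|\cdot\|_{2,1}$. Writing

$$Qu=\psi-W^\tau\psi-(\rho(W)-W^\tau)\psi$$

and using (17) and (18), we obtain

$$\|Qu\|_{2,1}\le\big(2+2\delta\sqrt N\big)\|b\|\le\tfrac52\|b\|.$$

For the second term in (21), write

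$$u=\sum_{t=0}^{\tau-1}W^t\psi-\chi(W)\psi,\qquad\chi(\lambda):=\frac{\rho(\lambda)-\lambda^\tau}{1-\lambda}.$$

By Lemma 3 and the Cauchy–Schwarz inequality, the sum has seminorm at most $\mathrm e\sqrt{\tau\Lambda}\,\|b\|$. By (18), the polynomial $\chi$ satisfies $(1-\lambda)\chi(\lambda)^2\le2\tau\delta$ on $[0,1]$. Hence (17) gives

$$\mathcal E(\chi(W)\psi)^2\le2N\tau\delta\,\|b\|^2\le\tfrac\tau4\|b\|^2.$$

Since $K\ge\sqrt{2\tau\Lambda}$ and $\Lambda\ge1$,

$$\frac{\mathcal E(u)}K\le\frac{\mathrm e+1/2}{\sqrt2}\,\|b\|\le\tfrac52\|b\|.$$

It follows that $\|a\|\le5\|b\|$.

*Conclusion.* If $b=0$, then $x=x^\star$ by (19) and $x^+=x^\star$. Otherwise, Lemma 2, (19), and (20) give

$$\|x-x^\star\|^2-\|x^+-x^\star\|^2\ge\frac{\|b\|^4/4}{100\,\|b\|^2}\ge\frac{\|x-x^\star\|^2}{1600}.$$

The steering step takes at most $2K$ rounds and the mixing step fewer than $4K$. Finally, $\tau\le2\kappa$ and $\Lambda\le\log16+d\log3\le4d$ imply $K\le5\sqrt{d\kappa}$. ∎
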